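# Optimizing the Ratio of Submodular Functions: The Optimal Factor from 2n + o(n) Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a Ratio of two monotone Submodular (RS) functions on $n$ items. Bai, Iyer, Wei and Bilmes (2016) obtained an $O(\sqrt n\log n)$-approximation by ellipsoidal methods. We give a randomized $O(\sqrt{n/\log n})$-approximation that makes only $2n+o(n)$ value queries. The factor is optimal up to a constant among all algorithms with polynomially many queries. The number of queries is optimal, including the constant 2, among all algorithms that achieve any finite factor with probability $1-o(1)$. We also determine the exact approximation threshold in terms of the curvatures of the two functions.

## 1. Introduction

Let $V=\{1,\dots,n\}$. For $f:2^V\to\mathbb R_{\ge0}$, write $f(v|S)=f(S\cup v)-f(S)$, which is zero when $v\in S$. We call $f$ *monotone submodular* if these gains are nonnegative and do not increase as $S$ grows. Given two such functions with positive singleton values, Bai et al. (2016) posed

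$$\text{Problem 1 (RS minimization):}\qquad \min_{\emptyset\ne X\subseteq V}\ \frac{f(X)}{g(X)}.\tag{1}$$

The values $f(\emptyset)$ and $g(\emptyset)$ may be positive. A *query* evaluates one of the two functions on one set. We assume unit-cost real arithmetic and biased coins.

Bai et al. proved that Problem 1 has an $O(\sqrt n\log n)$-approximation and that polynomially many queries cannot give $n^{1/2-\epsilon}$. We know of no better published upper bound for general instances. Our main result closes the gap and identifies the number of queries required.

**Main Theorem** (Theorems 3.5, 4.1 and 4.3). *For every query budget $Q$ with $2n+n^{9/10}\le Q\le 2^n$, the best factor for Problem 1 achievable with probability $1-o(1)$ is*
$$\Theta\big(\sqrt{n/\log Q}\big).$$
*For fixed $\epsilon>0$, no finite factor is achievable with that probability from $(2-\epsilon)n$ queries.*

Thus, once the $2n$ singleton values are known, a sublinear number of further queries does as well as any polynomial number, up to a constant factor.

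Our second result concerns curvature. Bai et al. gave the factor $1/(1-e^{\kappa_f-1})$ for their algorithm GREEDRATIO, where $\kappa_f$ is the curvature of $f$. Theorems 3.1 and 4.4 show that the exact threshold is $1/\rho$, where

$$\rho=\rho(\kappa_f,\kappa_g)=\max_{0\le\theta\le1}\Big[\kappa_g\big(1-e^{-\theta(1-\kappa_f)}\big)+(1-\kappa_g)(1-\theta\kappa_f)\Big].\tag{2}$$

This is strictly better than their factor whenever both curvatures are below 1.

### 1.1. Applications

Problem 1 includes maximizing the F-measure in information retrieval, and selecting sensors, features or data for the best utility per unit of cooperative cost (Bai et al., 2016). One evaluation may require a pass over a large data set, so the number of queries is a natural measure of cost. The F-measure has $f(\emptyset)>0$, and all our guarantees allow this.

### 1.2. Roadmap

Section 2 discusses earlier work and the ideas we borrow. Section 3 gives the algorithms, first for bounded curvature and then for general functions. The two parts can be read independently. Section 4 proves the matching lower bounds, and Section 5 states the limits of our results.

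## 2. Connections to Related Problems

**Approximation everywhere and constrained problems:** The general algorithm of Bai et al. replaces $f$ by the ellipsoidal approximation of Goemans et al. (2009), and then solves covering problems as in Iyer & Bilmes (2013). Cohavi & Dobzinski (2014) compute an $\tilde O(\sqrt n)$-approximation of a monotone submodular function with $\tilde O(n^{3/2})$ queries. Our algorithm builds no global approximation of either function.

**Sampling algorithms:** Svitkina & Fleischer (2008) obtained $\Theta(\sqrt{n/\log n})$ bounds for submodular sparsest cut, uniform load balancing, and bicriteria minimization under a cardinality lower bound. They repeat a random experiment until it overlaps the optimum unusually well, and then run submodular minimization. We borrow the idea of a rare good sample. Our sampling probabilities depend on the current gains of $f$, and our general algorithm needs no minimization routine. Theorem 4.3 is their lower-bound construction with the dependence on $Q$ made explicit.

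We also use the sample-and-prune idea of Kumar et al. (2013). Buying an item with probability inversely proportional to its price is familiar from online facility location (Meyerson, 2001).

**Curvature and differences of submodular functions:** Perrault et al. (2021) related ratio and difference objectives, and repaired the proof of the GREEDRATIO bound for unnormalized functions. Qian et al. (2017) analyzed greedy methods beyond submodularity.

Theorem 3.1 combines exact submodular minimization with two known tools: the modular decomposition of Sviridenko et al. (2017), and the gain-per-cost greedy analysis (see Jin et al., 2021; Perrault et al., 2021). Theorem 4.4 combines the curvature-adjusted hard functions of Iyer et al. (2013) with a symmetry construction in the style of Vondrák (2013).

## 3. Approximation Algorithms for RS Minimization

Every nonnegative monotone submodular $h$ satisfies

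$$h(A\cup S)\le h(S)+\sum_{v\in A}h(v|S),\qquad h(A)\le\sum_{v\in A}h(v)\quad(A\neq\emptyset).\tag{3}$$

For a vector $z$, write $z(A)=\sum_{v\in A}z_v$. Fix an optimal set $X^*$, and put
$$r^*=\frac{g(X^*)}{f(X^*)},\qquad r=\max_{v\in V}\frac{g(v)}{f(v)}.$$
By (3), $g(X^*)\le r\sum_{v\in X^*}f(v)\le nrf(X^*)$. Hence $r\le r^*\le nr$.

### 3.1. Submodular f and g of Bounded Curvature

The curvature $\kappa_h$ is the least $\kappa\in[0,1]$ such that $h(v|V\setminus v)\ge(1-\kappa)h(v|\emptyset)$ for all $v$, as in Perrault et al. (2021). Bai et al. use $h(v)$ in place of $h(v|\emptyset)$, which can only increase the curvature. For $\theta\in[0,1]$ we have

$$1-\theta\kappa_f\ \ge\ \theta(1-\kappa_f)\ \ge\ 1-e^{-\theta(1-\kappa_f)}.\tag{4}$$

It follows that $\rho$ is nonincreasing in both arguments, so our upper bound holds under either definition.

Let $\ell_v=g(v|V\setminus v)$ and $h(X)=g(X)-\ell(X)$. Then $h$ is monotone submodular and $h(\emptyset)=g(\emptyset)$. Algorithm 1 optimizes exactly against $\ell$ and then continues greedily on $h$. Line 2 is submodular minimization, which takes polynomial time (Iwata et al., 2001).

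**Algorithm 1** MINGREED

```
1: for each λ = r(1+ε)^j in [r, nr] and each u in V do
2:    S ← a minimizer of λf − ℓ among the sets containing u
3:    c_v ← λ f(v|S) − ℓ_v for each v ∉ S
4:    X ← S ∪ {v ∉ S : c_v = 0}; record X
5:    while X ≠ V do
6:       add to X an item v ∉ X maximizing h(v|X)/c_v; record X
7: return the best of the recorded sets and the singletons
```

**Theorem 3.1.** *If $\rho>0$, MINGREED is a deterministic $(1+\epsilon)/\rho$-approximation for Problem 1. It runs in time polynomial in $n$ and $1/\epsilon$.*

*Proof.* If $\rho r^*\le r$, a singleton suffices. Otherwise consider an iteration with $\lambda\le\rho r^*<(1+\epsilon)\lambda$ and $u\in X^*$. The choice of $S$ gives $c_v\ge0$. Let $\theta$ attain (2), and put $t=\theta(1-\kappa_f)$ and $C=c(X^*\setminus S)$.

We first show that some recorded set $X$ satisfies

$$h(X)-c(X\setminus S)\ge h(\emptyset)+(1-e^{-t})\big(h(X^*)-h(\emptyset)\big)-tC.\tag{5}$$

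If $C=0$, the first recorded set contains $X^*$, and (5) holds. Otherwise let $H$ interpolate linearly between the points $(c(X\setminus S),h(X))$ of the recorded chain, and remain constant after the last one. By (3) and the greedy rule, $H'(s)\ge(h(X^*)-H(s))/C$ away from breakpoints. Therefore
$$H(tC)\ge e^{-t}h(\emptyset)+(1-e^{-t})h(X^*).$$
Since $H(s)-s$ is maximized at a point of the chain, (5) follows.

Let $B=\ell(S)-\lambda f(S)$. Both $X^*$ and $X^*\cap S$ contain $u$, so
$$B\ge(1-\theta)\big[\ell(X^*)-\lambda f(X^*)\big]+\theta\big[\ell(X^*\cap S)-\lambda f(X^*\cap S)\big].$$
By curvature and submodularity,
$$(1-\kappa_f)\sum_{v\in X^*\setminus S}f(v|S)\le\sum_{v\in X^*\setminus S}f(v|V\setminus v)\le f(X^*)-f(X^*\cap S).$$
Thus $tC\le\theta\lambda[f(X^*)-f(X^*\cap S)]-t\,\ell(X^*\setminus S)$. Subtracting, and using $\theta\ge t$ and $1-\theta+t=1-\theta\kappa_f$, gives

$$B-tC\ge(1-\theta\kappa_f)\,\ell(X^*)-\lambda f(X^*).\tag{6}$$

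By (3), $g(X)-\lambda f(X)\ge h(X)-c(X\setminus S)+B$. Put $G=g(X^*)-g(\emptyset)$. Then (5) and (6) give
$$g(X)-\lambda f(X)\ge g(\emptyset)+(1-e^{-t})\big(G-\ell(X^*)\big)+(1-\theta\kappa_f)\,\ell(X^*)-\lambda f(X^*).$$
By (4), the right side is nondecreasing in $\ell(X^*)$, and $\ell(X^*)\ge(1-\kappa_g)G$. It is therefore at least
$$g(\emptyset)+\rho G-\lambda f(X^*)\ge\rho g(X^*)-\lambda f(X^*)\ge0.$$
The set $X$ contains $u$ and has $g(X)/f(X)\ge\lambda>\rho r^*/(1+\epsilon)$. □

Taking $\theta=1$ shows that $\rho>1-e^{\kappa_f-1}$ when $\kappa_f,\kappa_g<1$. For example, at $(\kappa_f,\kappa_g)=(1/4,1/2)$ the factor drops from about $1.90$ to about $1.57$.

### 3.2. General Submodular f and g

The algorithm has two parameters, $L>0$ and $q\in(0,1]$. Put
$$\alpha=\sqrt{n/L},\qquad \tau=q/L,\qquad\text{so that}\quad \tau n=q\alpha^2.$$
We will choose the parameters so that

$$\alpha\ge2,\qquad q\alpha\ge1,\qquad\text{and either}\quad q=1\quad\text{or}\quad\frac{8\alpha/\tau+1}{q}\le\frac{\tau n}{2}.\tag{7}$$

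A *$q$-sample* of a set keeps each item independently with probability $q$. All samples use fresh randomness, and items are always processed in increasing order.

We first solve a scaled problem on a set $U\subseteq V$. Call $K\subseteq U$ a *witness* if

$$f(K)\le1,\qquad g(v)\le1\ \text{ for all }v\in K,\qquad g(K)-g(\emptyset)\ge64\alpha.\tag{8}$$

Assuming that a witness exists, we seek a nonempty $X$ with $f(X)\le2g(X)$. Theorem 3.5 reduces Problem 1 to this task.

Fix a witness $K$, which is used only in the analysis. Note that $f(\emptyset),g(\emptyset)\le1$. For $v\in K$, let $z_v=g(v|\{u\in K:u<v\})$. Submodularity and telescoping give

$$0\le z_v\le1,\qquad z(K)\ge64\alpha,\qquad z(A)\le g(A)\ \text{ for all }A\subseteq K.\tag{9}$$

**Random scans:** For a function $\pi:\mathbb R_{\ge0}\to[0,1]$, the routine SCAN$(R,\pi)$ starts with $S=\emptyset$ and passes once through $R$. It adds $v$ to $S$ with probability $\pi(m_v)$, where $m_v=f(v|S)$ is the gain at the turn of $v$. Whatever decisions are made, the final set $S$ satisfies

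$$f(S)=f(\emptyset)+\sum_{v\in S}m_v,\qquad f(\emptyset)+\sum_{v\in K\cap S}m_v\le f(K\cap S)\le1,\qquad f(v|S)\le m_v\ \ (v\in R).\tag{10}$$

The middle statement holds because $m_v$ is at most the gain of $v$ over the earlier items of $K\cap S$. We use two choices of $\pi$.

**Covering a sample:** The routine COVER$(W,N)$ draws a $q$-sample $R$ of $W$. It returns SCAN$(R,\pi)$ for $\pi(m)=\min\{1,\alpha/(Nm)\}$, with $\pi(0)=1$. It succeeds when the weights $z_v$ are small or when $W$ is small.

**Lemma 3.2.** *Suppose $|W|\le N$, and some $A\subseteq K\cap W$ has $z(A)\ge24\alpha$ and $z_v\le\tau n/N$ for all $v\in A$. With probability at least $1/3$, the output $X$ of COVER$(W,N)$ is nonempty and satisfies $f(X)\le g(X)$.*

*Proof.* Let $\beta=\alpha/N$. Each item of $R$ raises $f$ by at most $\beta$ in conditional expectation. Hence
$$\mathbb E f(X)\le1+\beta qN\le2q\alpha.$$

Let $D=\{v\in K\cap R:m_v>\beta\}$. Membership of $v$ in $D$ is determined before the scan tosses its coin. Each item of $D$ contributes exactly $\beta$, in conditional expectation, to $\sum_{v\in K\cap X}m_v$. This sum is at most 1 by (10), so $\mathbb E|D|\le1/\beta$. Every rejected item of $K\cap R$ lies in $D$. Therefore
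$$\mathbb E\,z\big((A\cap R)\setminus X\big)\le\frac{\tau n}{N}\cdot\frac N\alpha=q\alpha.$$

By Markov's inequality, the events $f(X)>8q\alpha$ and $z((A\cap R)\setminus X)>4q\alpha$ each have probability at most $1/4$.

The variable $z(A\cap R)$ has mean $\mu\ge24q\alpha\ge24$. Its variance is at most $\mu$, since $z_v\le1$. By Chebyshev's inequality, it is below $12q\alpha$ with probability at most $4/\mu\le1/6$.

With probability at least $1/3$, none of these three events occurs. Then $z(A\cap X)\ge8q\alpha>0$, so $X$ is nonempty. By (9), $g(X)\ge8q\alpha\ge f(X)$. □

**Buying a seed:** The second scan looks for a cheap set relative to which the items of $K$ are cheap even when priced separately. This step gains the factor $\sqrt L$.

**Lemma 3.3.** *Let $S$ be the output of SCAN$(U,\pi)$ for $\pi(m)=e^{-Lm}/\alpha$. With probability at least $e^{-L}/2$,*

$$f(S)+\sum_{v\in K}f(v|S)\le4\alpha.\tag{11}$$

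*Proof.* Let $\mathbb P$ be the law of $S$. Let $\mathbb P'$ be its law in a modified scan that accepts items of $K$ with probability $1/\alpha$ and treats other items as before.

An outcome $S$ determines all the $m_v$, and its probability is a product with one factor per item. Items outside $K$ have the same factor under both laws. Rejected items of $K$ have a factor at least as large under $\mathbb P$ as under $\mathbb P'$. Hence, by (10),

$$\mathbb P(S)\ge\exp\Big(-L\sum_{v\in K\cap S}m_v\Big)\,\mathbb P'(S)\ge e^{-L}\,\mathbb P'(S).\tag{12}$$

Under $\mathbb P'$, (10) gives
$$\mathbb E'\sum_{v\in K}f(v|S)\le\mathbb E'\sum_{v\in K}m_v=\alpha\,\mathbb E'\sum_{v\in K\cap S}m_v\le\alpha.$$
Since $me^{-Lm}\le1/(eL)$ for all $m\ge0$, it also gives
$$\mathbb E'f(S)\le1+\mathbb E'\sum_{v\in S\setminus K}m_v\le1+\frac{n}{eL\alpha}=1+\frac\alpha e\le\alpha.$$
By Markov's inequality, (11) has $\mathbb P'$-probability at least $1/2$. Now apply (12). □

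**Pruning:** Given a good seed, one greedy pass through $U$ would finish the task. We must try about $e^L$ seeds, however, and cannot afford a full pass for each. Algorithm 2 runs the pass on a sample. The pass either finds a good set or leaves so few useful items that COVER applies.

**Algorithm 2** TRIAL$(U)$

```
1: X1 ← COVER(U, n)
2: S ← SCAN(U, m ↦ exp(−Lm)/α);  T ← S
   Call v "profitable" if g(v|T) > max{ f(v|S), τ/2 }.
3: for each v in a q-sample of U do
4:    if v is profitable then T ← T ∪ v
5: X2 ← COVER(W, τn), where W = {v ∈ U : v is profitable}
6: return the nonempty sets among X1, T, X2, with their values
```

The set $W$ is never computed. Line 5 draws a $q$-sample of $U$ and tests only the sampled items for membership in $W$.

**Lemma 3.4.** *Given $f(\emptyset)$ and $g(\emptyset)$, TRIAL$(U)$ makes $O(q|U|)$ queries in expectation on every input. If $U$ contains a witness, then with probability at least $e^{-L}/12$ it returns a set $X$ with $f(X)\le2g(X)$.*

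*Proof.* Implement line 2 by first sampling items with probability $1/\alpha\le q$, and then accepting a sampled item with probability $e^{-Lm_v}$. Every query can now be charged to an item in one of four samples, with $O(1)$ queries per item. In particular, no query is made if all four samples are empty. This proves the first claim.

For the second claim, let $K_h=\{v\in K:z_v>\tau\}$. If $z(K\setminus K_h)\ge24\alpha$, then Lemma 3.2 applies to line 1 with $A=K\setminus K_h$, and we are done. By (9), we may therefore assume $z(K_h)\ge40\alpha$.

Condition on a seed $S$ satisfying (11). By Lemma 3.3, it suffices to prove success with conditional probability at least $1/6$. We establish three facts about the final set $T$.

*(a) If $g(T)\ge4\alpha$, then $T$ is a solution.* It is nonempty because $g(\emptyset)\le1$. Each item $v$ added in line 4 raises $g$ by more than $f(v|S)$. Hence, by (3) and (11),
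$$f(T)\le f(S)+\sum_{v\in T\setminus S}f(v|S)\le4\alpha+g(T)\le2g(T).$$

*(b) If $g(T)<4\alpha$, then $z(K_h\cap W)\ge24\alpha$.* Let $B=K_h\setminus W$. Every $v\in B$ satisfies $g(v|T)\le f(v|S)+\tau/2\le f(v|S)+z_v/2$. By (9), (3) and (11),
$$z(B)\le g(B)\le g(T)+\sum_{v\in B}g(v|T)\le8\alpha+z(B)/2.$$
Thus $z(B)\le16\alpha$, which proves (b).

*(c) The event that $g(T)<4\alpha$ and $|W|>\tau n$ has probability at most $1/2$.* The seed is fixed while $T$ grows, so an unprofitable item stays unprofitable. Items already in $T$ are unprofitable. If $q=1$, it follows that $W=\emptyset$.

If $q<1$, view lines 3–4 as a pass through all of $U$ that reveals each sampling coin at its item's turn. Call an item *live* if, at its turn, it is profitable and the current value $g(T)$ is below $4\alpha$. Let $Y$ count the live items.

Each live item is added with conditional probability $q$, and each addition raises $g(T)$ by more than $\tau/2$. At most $8\alpha/\tau+1$ live items can therefore be added, so $q\,\mathbb EY\le8\alpha/\tau+1$. By (7), $\mathbb EY\le\tau n/2$. If the final value $g(T)$ is below $4\alpha$, every item of $W$ was live, so $|W|\le Y$. Markov's inequality proves (c).

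Outside the event in (c), either (a) applies, or $|W|\le\tau n$ and $z(K_h\cap W)\ge24\alpha$. In the latter case, Lemma 3.2 applies to line 5 with $N=\tau n$ and $A=K_h\cap W$, because $z_v\le1$. The conditional success probability is at least $\frac12\cdot\frac13$. □

**Removing the scaling:** It remains to guess $r^*$ and $f(X^*)$. There may be many possible scales for $f(X^*)$, but each item is relevant to only $O(\log n)$ of them. For $F=2^i$ with $i\in\mathbb Z$, let
$$U_F=\{v\in V: F/n\le f(v)\le F\}.$$

**Algorithm 3** SAMPLERATIO

```
1: query f and g on ∅ and on all singletons; compute r
2: for each F with U_F ≠ ∅ and each λ = 2^j r in [r, nr] do
3:    repeat ⌈12 e^L ln n⌉ times
4:       run TRIAL(U_F) on f' = f/F and g' = g/(λF)
5: return the best of the returned sets and the singletons
```

**Theorem 3.5.** *Let $n$ be sufficiently large and $2n+n^{9/10}\le Q\le2^n$. For suitable $L$ and $q$, SAMPLERATIO stopped after at most $Q$ queries is an $O(\sqrt{n/\log Q})$-approximation for Problem 1 with probability $1-o(1)$. Its running time is polynomial in $Q$. In particular, $2n+o(n)$ queries and polynomial time give the factor $O(\sqrt{n/\log n})$.*

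*Proof.* First ignore the budget, and assume (7).

*Approximation.* We show that the factor is at most $528\alpha$ with probability at least $1-1/n$. If $r^*<132\alpha r$, a singleton suffices. Otherwise, the grid contains a $\lambda$ with
$$132\alpha\lambda\le r^*<264\alpha\lambda.$$
Take the power of two $F$ with $f(X^*)\le F<2f(X^*)$, and let $K=X^*\cap U_F$.

We have $f'(K)\le1$. Since $\lambda\ge r$, every $v\in X^*$ satisfies $g'(v)\le f'(v)\le1$, and so $g'(\emptyset)\le1$. Moreover,
$$g'(X^*)=\frac{r^*f(X^*)}{\lambda F}>66\alpha.$$
Each $v\in X^*\setminus K$ has $g'(v)\le f'(v)<1/n$. By (3),
$$g'(K)-g'(\emptyset)\ge66\alpha-2\ge64\alpha.$$
Thus $K$ is a witness, and in particular $U_F\ne\emptyset$.

By Lemma 3.4, with probability at least $1-1/n$ some repetition returns a set $X$ with $f'(X)\le2g'(X)$. This set has $g(X)/f(X)\ge\lambda/2>r^*/(528\alpha)$.

*Queries.* Each item lies in at most $1+\log_2n$ sets $U_F$, and there are $O(\log n)$ values of $\lambda$. After the initial $2n+2$ queries, the expected number of queries is therefore

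$$O\big(q\,n\,e^L\log^3n\big).\tag{13}$$

*Parameters.* If $Q\le n^4$, take $q=n^{-1/7}$ and $L=(\ln n)/30$. Then $q\alpha\to\infty$, and
$$\frac{8\alpha/\tau+1}{q}=O\big(n^{11/14}\sqrt{\log n}\big),\qquad\frac{\tau n}2=\frac{15\,n^{12/14}}{\ln n}.$$
So (7) holds for large $n$. The quantity (13) is $O(n^{187/210}\log^3n)=o(n^{9/10})$.

If $Q>n^4$, take $q=1$ and $L=(\ln Q)/4$. Since $Q\le2^n$, we have $\alpha\ge2$, and (7) holds. The quantity (13) is $O(Q^{1/2}\log^3Q)$.

In both cases, $\alpha=O(\sqrt{n/\log Q})$ and (13) is $o(Q-2n-2)$. By Markov's inequality, the budget interrupts the algorithm with probability $o(1)$. Finally, there are $O(ne^L\log^3n)$ trials, each taking polynomial time. □

## 4. Hardness of RS Optimization

The bounds in this section hold for adaptive randomized algorithms with unlimited computation. We begin with the number of queries.

**Theorem 4.1.** *Let $\gamma=\gamma(n)\ge1$ be finite. If an algorithm makes at most $Q$ queries and returns a $\gamma$-approximation with probability at least $p$ on every instance, then $Q\ge2pn-2$.*

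*Proof.* Fix $M>\gamma$ and give item $i$ the weight $M^{2i}$. Let $\phi(X)$ be the largest weight in $X$, with $\phi(\emptyset)=0$. For each $j\in V$, form two instances from the pair $(\phi,\phi)$:

- lower the weight of $j$ to $M^{2j-1}$ in $f$ only;
- raise the weight of $j$ to $M^{2j+1}$ in $g$ only.

All these functions are monotone submodular. The modified function differs from $\phi$ exactly on the sets whose largest item is $j$. Those sets have ratio $1/M$, and all other nonempty sets have ratio 1.

Fix the algorithm's coins and run it on $(\phi,\phi)$. Each query has a different answer in at most one of the $2n$ instances. The output is a $\gamma$-approximation for at most two of them. With these coins, the algorithm thus succeeds on at most $Q+2$ instances. Averaging over the coins gives $2pn\le Q+2$. □

The other two bounds hide a set $R$ of size $k$. For positive integers $m$ and $\beta$, let $X^{(m)}$ consist of the first $\min\{|X|,m\}$ items of $X$. Call $X$ *typical* if $|X^{(m)}\cap R|\le\beta$. Following Svitkina & Fleischer (2008), define
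$$P_0(X)=\min\{|X|,m\},\qquad P_R(X)=\min\big\{m,\ |X\setminus R|+\min\{\beta,|X\cap R|\}\big\}.$$
Both functions are monotone submodular, with gains in $[0,1]$. They agree on typical sets.

**Lemma 4.2.** *Suppose $2emk\le\beta n$, and each instance $(f_R,g_R)$ agrees with a fixed instance $(f_0,g_0)$ on typical sets. For a uniformly random $k$-set $R$, an algorithm making at most $Q$ queries to $(f_R,g_R)$ outputs a typical set with probability at least $1-(Q+1)2^{-\beta}$.*

*Proof.* A fixed set is atypical with probability at most
$$\binom m\beta\Big(\frac kn\Big)^\beta\le\Big(\frac{emk}{\beta n}\Big)^\beta\le2^{-\beta}.$$
Fix the coins and run the algorithm on $(f_0,g_0)$. If its queries and output are all typical, the run on $(f_R,g_R)$ is identical. A union bound completes the proof. □

**Theorem 4.3.** *An algorithm that makes at most $Q$ queries, $Q\ge2$, and succeeds with probability at least $1/2$ has approximation factor $\Omega(\sqrt{n/\log Q})$.*

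*Proof.* Let $\beta=\lceil\log_2(4Q+4)\rceil$. If $\beta>n/(2e)$, the claim is trivial. Otherwise let $k=m=\lfloor\sqrt{\beta n/(2e)}\rfloor$, so that $\beta\le k\le n$. Take $f_R=P_R$ and $g_R=f_0=g_0=P_0$. By Lemma 4.2, the output has ratio 1 with probability at least $3/4$. The set $R$ has ratio $\beta/k=O(\sqrt{\log Q/n})$. □

**Theorem 4.4.** *Fix $\kappa_f,\kappa_g\in[0,1]$ and $\epsilon>0$. Suppose that, on every instance with curvatures at most $\kappa_f$ and $\kappa_g$, an algorithm returns a set $X$ with $g(X)/f(X)\ge(\rho+\epsilon)r^*$ with probability at least $1/2$. Then it makes $2^{\Omega(n)}$ queries.*

*Proof.* Write $a=1-\kappa_f$ and $b=1-\kappa_g$. On $[0,1]$, let $\eta(u)=1-u+u\ln u$, with $\eta(0)=1$. This function is convex and nonnegative, and

$$1-e^{-t}=\min_{0\le u\le1}\,[tu+\eta(u)]\qquad(t\ge0).\tag{14}$$

Substituting in (2) gives
$$\rho=\max_{0\le\theta\le1}\ \min_{0\le u\le1}\ \big[\kappa_g\eta(u)+\theta a(b+\kappa_gu)+(1-\theta)b\big].$$
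The bracket is continuous, affine in $\theta$ and convex in $u$. By the minimax theorem, some $u\in[0,1]$ satisfies $\rho=c+d$, where
$$c=\kappa_g\eta(u),\qquad w=b+\kappa_gu,\qquad d=\max\{aw,b\}\le w\le1.$$

*Construction.* Choose an integer $D\ge2$ so large that $\delta=1/D$ satisfies $(\rho+\delta)/(1-\delta)<\rho+\epsilon$. Put
$$\beta=\lfloor n/(2eD^3)\rfloor,\qquad k=D\beta,\qquad m=Dk.$$
Then $2emk\le\beta n$. Define $\psi(x)=e^{-x}$ on $[0,\delta]$, and continue it by its tangent $\psi(x)=e^{-\delta}(1+\delta-x)$ on $[\delta,1]$. For a set $X$, let $x=|X\cap R|/k$, $y=|X\setminus R|/k$, $s=|X|/k$ and $\bar s=\min\{s,D\}$. Set

$$\begin{aligned}
f_R(X)&=c+ds+(w-d)P_R(X)/k, & f_0(X)&=c+ds+(w-d)\bar s,\\
g_R(X)&=bs+\kappa_g\min\{1-e^{-D},\,1-e^{-y}\psi(x)\}, & g_0(X)&=bs+\kappa_g(1-e^{-\bar s}).
\end{aligned}$$

*Validity.* The function $\psi$ is positive, decreasing and convex. Both partial derivatives of $1-e^{-y}\psi(x)$ lie in $[0,1]$ and are nonincreasing in both variables. Truncation at a constant preserves monotone submodularity, so all four functions are monotone submodular.

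The gains of $f_R$ lie in $[d/k,w/k]$ with $d\ge aw$, and those of $g_R$ lie in $[b/k,1/k]$. This gives the curvature bounds. Singleton values are positive: this is clear for $g_R$, and for $f_R$ the case $w=0$ forces $c=1$.

*Agreement.* Let $X$ be typical. Then $f_R(X)=f_0(X)$. If $|X|\le m$, then $x\le\delta$, so $g_R(X)=g_0(X)$. If $|X|>m$, then $\psi(x)\le e^{-x}$ shows that both values equal $bs+\kappa_g(1-e^{-D})$.

*Gap.* By (14) and $b\le d$,
$$g_0(X)\le c+w\bar s+b(s-\bar s)\le c+w\bar s+d(s-\bar s)=f_0(X).$$
On the other hand, $f_R(R)\le\rho+\delta$. Also $g_R(R)\ge1-\delta$, because $e^{-D}\le\delta$ and $\psi(1)\le\delta$. Every typical nonempty set therefore has $g_R(X)/f_R(X)\le1<(\rho+\epsilon)r^*$. By Lemma 4.2, success with probability $1/2$ requires $Q+1\ge2^{\beta-1}=2^{\Omega(n)}$. □

At $\kappa_g=1$ we have $\rho=1-e^{\kappa_f-1}$. The GREEDRATIO bound is thus the best possible guarantee in terms of $\kappa_f$ alone.

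## 5. Scope and Open Problems

Theorem 3.5 is asymptotic. We have not optimized its constants or the exponent $9/10$, and we report no experiments. Theorem 4.1 uses values of exponential size, although they have polynomial bit length for polynomial $\gamma$. Theorem 4.4 uses the freedom to take $f(\emptyset)>0$ and refers to the definition of curvature in Section 3.1.

We leave open how few queries suffice once the singleton values are known, and whether a deterministic algorithm can reach the optimal factor with $O(n)$ queries.
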